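\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ll}{\mathcal{L}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\PSPACE}{\textsc{Pspace}}
\newcommand{\EXPTIME}{\textsc{Exptime}}
\newcommand{\EXPSPACE}{\textsc{Expspace}}
\newcommand{\lm}{{\triangleright}}
\newcommand{\rmk}{{\triangleleft}}
\newcommand{\call}{\mathsf{call}}
\newcommand{\ret}{\mathsf{ret}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\row}{\mathrm{row}}

\title{Defining relations on data graphs:\\ how many data values make it hard?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data graph has letters on its edges and data values on its nodes. A path query selects pairs of nodes in such a graph, and the definability problem asks whether a given set of pairs is the answer to some query. Praveen and Srivathsan proved this problem \EXPSPACE-complete for regular expressions with memory (REM), and stated that it is \PSPACE-complete for regular expressions with equality (REE).

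We show that definability for REE is \EXPTIME-complete, so the earlier upper bound fails unless \PSPACE{} equals \EXPTIME. Hardness holds with one letter and three data values, whereas with two values the problem is \PSPACE-complete. When the alphabet is part of the input, graphs with $n$ nodes can require deterministic time $2^{\Omega(n^2)}$ and tests nested to depth $2^{\Omega(n^2)}$. Both exponents are optimal up to a constant factor. For REM we sharpen \EXPSPACE-completeness. On graphs with $\delta$ data values, nondeterministic space $\delta!$ times a polynomial in the input size suffices. Even with one letter, $\delta!$ cannot be replaced by $(\delta!)^{1-\epsilon}$ for any $\epsilon>0$.
\end{abstract}

\section{Introduction}

Queries on graph databases often refer both to the way nodes are connected and to the values they store. In a graph of bank transfers, for instance, each account may carry the name of its country, and one may ask for the chains of transfers that end in the country where they began. Data graphs model such databases. Libkin and Vrgo\v{c} \cite{LV} proposed two languages for querying their paths. Regular expressions with memory (REM) save values in registers and compare them with later ones. Regular expressions with equality (REE) are weaker: they can only compare the two ends of the path matched by a subexpression.

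Sometimes the answer is known and the query is wanted, as when a view or a schema mapping has to be recovered from an example. The first question is then whether a suitable query exists. This is the definability problem, whose study on data graphs was begun by Praveen and Srivathsan \cite{PS}. Their main results on path queries are that the problem is \EXPSPACE-complete for REM and \PSPACE-complete for REE. We sharpen the first result. For the second we raise the lower bound to \EXPTIME, and we refute the lemma on which the \PSPACE{} upper bound rests.

\medskip\noindent\textbf{Contributions}
Let the input graph $G$ have $n$ nodes and $\delta$ distinct data values. Put $(\delta)_k=\delta(\delta-1)\cdots(\delta-k+1)$ for $k\le\delta$, and $(\delta)_k=\delta!$ for $k>\delta$.
\begin{enumerate}
\item Definability for REE is \EXPTIME-complete, even with one letter, three data values and a relation consisting of one pair. With at most two data values it is \PSPACE-complete (Theorem~\ref{thm:ree}).
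\item Definability for REE can be decided in deterministic time $2^{O(n^2)}|G|^{O(1)}$. If the alphabet is part of the input, the exponent $n^2$ is optimal up to a constant factor, and defining expressions may need tests nested to depth $2^{\Omega(n^2)}$. Three data values suffice for both lower bounds (Theorems~\ref{thm:time} and~\ref{thm:depth}).
\item Definability for REM can be decided in nondeterministic space $\delta!\,|G|^{O(1)}$. It cannot be decided in nondeterministic space $(\delta!)^{1-\epsilon}|G|^{O(1)}$ for any $\epsilon>0$, even with one letter and one pair (Theorems~\ref{thm:remup} and~\ref{thm:remlow}).
\item With $k$ registers, nondeterministic space $(\delta)_k|G|^{O(1)}$ suffices. For fixed $k\ge2$, a space bound $O(|G|^c\delta^a)$ with $c\ge1$ and $a\ge0$ must have $a\ge k-\kappa c$, where $\kappa$ is an absolute constant (same theorems).
\end{enumerate}
The time, space and depth lower bounds are unconditional.

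The difficulty in a lower bound for REE is that the reduction chooses the graph but has no control over the comparisons made by the expression. We let the expression describe a path that alternates between two values. Whatever comparisons it makes, the steps of the path can be paired like brackets so that each pair can be rerouted through a third value without the expression noticing. Each pair then carries one bit from its opening step to its closing step. A finite graph can use these bits first to force the intended pairing and then to simulate a stack. For REM, we let each renaming of the data values look after one cell of a Turing machine.

\medskip\noindent\textbf{Related work}
The closest work is \cite{PS}, whose statements we cite by their numbers in the arXiv version. It gives the nondeterministic space bounds $O(n^2\delta^k)$ for $k$ registers and $O(n^2\delta^\delta)$ in general. Its \EXPSPACE-hardness proof spends two data values on each address bit, and so reaches at most $2^{\delta/2}$ addresses. It gives no lower bound that grows with a fixed number $k$ of registers. Its lower bound for REE is inherited from graphs without data, where definability by regular expressions is \PSPACE-complete \cite{ANS}. We know of no later improvement of these bounds. Barcel\'o and Romero \cite{BR} study definability for conjunctive regular path queries, again without data.

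Our graphs have one part that generates candidate computations and another that imitates the faulty ones. This layout comes from \cite[Theorem~25]{PS}, which in turn credits the work on query containment in \cite{KRV}. Running one automaton for each valuation of some variables is an idea from the study of parameterized regular expressions \cite{BRL}. Keeping the contents of registers distinct goes back to Kaminski and Francez \cite{KF}.

Once a stack is available, we follow the method behind the \EXPTIME-hardness of universality for tree automata \cite{Seidl} and visibly pushdown automata \cite{AM}, adapting it to check quadratic space with linearly many states. A related generation problem, clone membership, is also \EXPTIME-complete \cite{BJS}. There the operations are part of the input, whereas REE come with fixed operations on relations.

\section{Preliminaries}

We use the model of \cite{LV,PS}. Let $\Sigma$ be a finite alphabet and $\mathcal D$ an infinite set of data values.

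\begin{definition}[Data graphs and data paths]
A \emph{data graph} $G=(V,E,\rho)$ has a finite set $V$ of nodes, edges $E\subseteq V\times\Sigma\times V$ and values $\rho:V\to\mathcal D$. A \emph{data path} is a sequence $w=d_0a_1d_1\cdots a_md_m$ with $d_i\in\mathcal D$ and $a_i\in\Sigma$. Its \emph{label} is $a_1\cdots a_m$. It has \emph{positions} $0,\dots,m$ and \emph{steps} $1,\dots,m$, where step $i$ leads from position $i-1$ to position $i$. It \emph{connects} $u$ to $v$ if it lists the values and letters along some path from $u$ to $v$ in $G$.
\end{definition}

Paths may repeat nodes. When two data paths are concatenated, the last position of the first is identified with the first position of the second.

\begin{definition}[REM and REE]
REM and REE are given, respectively, by
\[
e::=\varepsilon\mid a\mid e+e\mid e\cdot e\mid e^+\mid e[c]\mid{\downarrow}\bar r.e
\qquad\text{and}\qquad
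e::=\varepsilon\mid a\mid e+e\mid e\cdot e\mid e^+\mid e_=\mid e_{\ne}.
\]
The expression $\varepsilon$ matches a single position and $a$ matches one step labelled $a$. Union, concatenation and iteration have their usual meaning. The \emph{tests} $e_=$ and $e_{\ne}$ keep those matches of $e$ whose first and last values are equal, respectively different. The \emph{depth} of an REE is the nesting depth of its tests.

An REM is matched from left to right, using registers that are initially empty. The expression ${\downarrow}\bar r.e$ stores the current value in the registers $\bar r$ and then matches $e$. The expression $e[c]$ matches $e$ and then checks the condition $c$. A condition is a Boolean combination of $\top$ and atoms $r^=$ and $r^{\ne}$, which compare the current value with register $r$. An empty register differs from every value. A $k$-REM uses at most $k$ registers, and an \emph{assignment} lists their contents.
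\end{definition}

\subsection{Definability problems}

Let $\Ll(e)$ be the set of data paths matched by $e$, and let $S_e$ be the set of pairs of nodes of $G$ connected by a member of $\Ll(e)$. We say that $e$ \emph{defines} $S_e$. The \emph{REE-definability} problem asks, given $G$ and $S\subseteq V\times V$, whether some REE defines $S$. The problems \emph{REM-definability} and \emph{$k$-REM-definability} are analogous. The empty relation is defined by $\varepsilon_{\ne}$ and by $\varepsilon[\neg\top]$. Throughout, $n$ is the number of nodes of $G$, $\delta$ is its number of data values and $|G|$ is the size of its encoding.

An \emph{arc} is a pair $(i,j)$ of positions with $i<j$. Arcs $(i,j)$ and $(i',j')$ \emph{cross} if $i<i'<j<j'$ or vice versa. The \emph{depth} of a noncrossing set of arcs is the largest number of its members that form a chain under inclusion of intervals. A data path $w'$ with values $d'_i$ \emph{agrees} with $w$ on a set $F$ of arcs if it has the same label and
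\[
d_i=d_j\iff d'_i=d'_j\qquad\text{for all }(i,j)\in F.
\]
Two data paths are \emph{automorphic} if they agree on all arcs, that is, if they differ by a renaming of values. A \emph{basic} REM is a concatenation of zero or more \emph{blocks} ${\downarrow}\bar r.a[c]$.

\begin{fact}[{\cite[Fact 10 and Lemmas 15, 18, 23]{PS}}]\label{fact:rem}
\leavevmode
\begin{enumerate}
\item The language of an REM or REE is closed under taking automorphic data paths.
\item If $w$ has $k$ distinct values, the data paths automorphic to $w$ form the language of a $k$-REM.
\item $S$ is $k$-REM-definable iff for each $\pair{u,v}\in S$ there is a basic $k$-REM $e$ with $\pair{u,v}\in S_e\subseteq S$.
\item $S$ is REM-definable iff it is $\delta$-REM-definable.
\end{enumerate}
\end{fact}

For REE, only noncrossing comparisons are available.

\begin{lemma}\label{lem:arcs}
Let $w$ be a data path.
\begin{enumerate}
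\item If $F$ is noncrossing, the data paths agreeing with $w$ on $F$ form the language of an REE $e_{w,F}$.
\item If $w\in\Ll(e)$ for an REE $e$ of depth $h$, there is a noncrossing $F$ of depth at most $h$ with $\Ll(e_{w,F})\subseteq\Ll(e)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, write down the label of $w$. For each $(i,j)\in F$, enclose $a_{i+1}\cdots a_j$ in parentheses, with subscript $=$ if $d_i=d_j$ and $\ne$ otherwise. The parentheses nest because $F$ is noncrossing.

The second claim follows by induction on $e$. For $\varepsilon$ and $a$ take $F=\emptyset$. For a union, use a summand that matches $w$. For a concatenation or an iteration, split $w$ into the matched factors and take the union of their shifted sets of arcs. For a test, add the arc $(0,m)$ if $m>0$.
\end{proof}

\subsection{Separating two sets of paths}

Our reductions produce graphs of the following form.

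\begin{definition}[Separation instance]
A \emph{separation instance} is a disjoint union of data graphs $G^+$ and $G^-$, with each node declared a \emph{source}, an \emph{inner node} or a \emph{sink}, together with a nonempty set $B$ of source--sink pairs of $G^-$. We require the following.
\begin{enumerate}
\item Edges with the special letter $\lm$ lead from sources to inner nodes. Edges with the special letter $\rmk$ lead from inner nodes to sinks. All other edges join inner nodes.
\item The two ends of each edge have different values.
\item $G^+$ has exactly one source $s$ and one sink $t$.
\end{enumerate}
A data path is \emph{positive} if it connects $s$ to $t$, and \emph{negative} if it connects a pair in $B$. An expression \emph{separates} if it matches some positive path and no negative path.
\end{definition}

Call $(w,F)$ a \emph{separator} if $w$ is positive and no negative path agrees with $w$ on $F$. By Fact~\ref{fact:rem}, some REM separates iff there is a separator. By Lemma~\ref{lem:arcs}, some REE separates iff there is a separator with $F$ noncrossing. We pass from separation to definability in two ways. The first preserves the number of nodes, and the second uses a single letter.

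\begin{lemma}\label{lem:sep}
The following can be computed from a separation instance in polynomial time.
\begin{enumerate}
\item A graph with the same nodes and values, and a relation $S$ that is REE-definable iff some REE separates. Every REE defining $S$ separates.
\item A graph $\widehat G$ with one letter and the same set of values, in which $\{\pair{s,t}\}$ is REE-definable iff some REE separates, and REM-definable iff some REM separates. In the latter case, $k$ registers suffice if every positive path has at most $k$ distinct values.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take a new letter $\sharp$, and add a $\sharp$-edge for each source--sink pair of $G^-$ outside $B$. Let $S$ consist of these pairs and $\pair{s,t}$. An expression defining $S$ separates, since $G^+$ is unchanged and $S\cap B=\emptyset$. Conversely, let $(w,F)$ be a separator with $F$ noncrossing. The label of $w$ starts with $\lm$, ends with $\rmk$ and avoids $\sharp$. So $e_{w,F}$ selects only source--sink pairs outside $B$, and $e_{w,F}+\sharp$ defines $S$.

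(2) Replace $G^-$ by $|B|$ disjoint copies. In the copy for $\pair{u,v}$, delete the edges at all sources other than $u$ and at all sinks other than $v$. The source-to-sink paths in these copies carry exactly the negative data paths.

Number the letters $1,\dots,g$, giving $\lm$ the number $g$. Subdivide each edge $(u,i,v)$ into $i$ edges, and give the $i-1$ new nodes the value of $u$. Label all edges by the same letter. This is $\widehat G$. Write $\widehat w$ for the result of subdividing a data path $w$ in the same way.

We claim that if $w$ is positive, and a path of $\widehat G$ has the length of $\widehat w$ and changes value at the same steps, then it is the subdivision of a source-to-sink path with the label of $w$. Indeed, an edge of $\widehat G$ changes the value iff it enters an old node. Cut the path after each such edge. Every piece is a suffix of a subdivided edge. The first piece has the maximal length $g$ and the others start at old nodes, so all pieces are whole subdivided edges. Their lengths determine their letters, of which the first is $\lm$ and the last is $\rmk$. This proves the claim.

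Let $(w,F)$ be a separator. Let $\widehat F$ consist of the arcs of $F$, moved to the corresponding positions of $\widehat w$, and all arcs $(i,i+1)$. By the claim, a path of $\widehat G$ agreeing with $\widehat w$ on $\widehat F$ comes from a source-to-sink path agreeing with $w$ on $F$. That path is not negative, so it leads from $s$ to $t$. Hence the REM given by Fact~\ref{fact:rem}(2) for $\widehat w$ defines $\{\pair{s,t}\}$, and it has as many registers as $w$ has values. If $F$ is noncrossing then so is $\widehat F$, and $e_{\widehat w,\widehat F}$ defines $\{\pair{s,t}\}$ as well.

Conversely, suppose $e$ defines $\{\pair{s,t}\}$ in $\widehat G$. Then $\widehat w\in\Ll(e)$ for some positive $w$. There is a set $F'$ such that all data paths agreeing with $\widehat w$ on $F'$ lie in $\Ll(e)$. For an REM we take all arcs, and for an REE we take the noncrossing set from Lemma~\ref{lem:arcs}. Send each position of $\widehat w$ to the last old position at or before it. This map is nondecreasing, preserves values and depends only on the label of $w$. Let $F$ be the image of $F'$, omitting arcs whose ends are identified. If $F'$ is noncrossing, so is $F$. If a negative path $w'$ agreed with $w$ on $F$, then $\widehat{w'}$ would agree with $\widehat w$ on $F'$, and $e$ would select a pair in a copy of $G^-$. Thus $(w,F)$ is a separator.
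\end{proof}

\section{Queries with memory}

There are $(\delta)_k$ ways to fill $k\le\delta$ registers with distinct values of the graph. In this section we show that this number governs the space needed for definability.

\subsection{Upper bound with $k$ registers}

The algorithm of \cite{PS} guesses a basic expression and tracks the assignments that it produces. We show that few assignments need to be tracked at any one time.

\begin{lemma}\label{lem:distinct}
Let $k\le\delta$, let $e$ be a basic $k$-REM and let $w\in\Ll(e)$. There is a basic $k$-REM $e'$ with $w\in\Ll(e')\subseteq\Ll(e)$ such that each prefix of $e'$ produces at most $(\delta)_k$ assignments on the data paths of $G$ that it matches. Each condition in $e'$ is a conjunction of $k$ atoms.
\end{lemma}
\begin{proof}
Let $w=d_0a_1\cdots a_md_m$. Let $\sigma_i$ be the assignment after $i$ blocks of $e$ on $w$, and let $X_i$ be its set of values. Then $|X_i|\le k$ and $X_i\subseteq X_{i-1}\cup\{d_{i-1}\}$. We build $e'$ so that its assignment $\tau_i$ after $i$ blocks on $w$ holds no value twice and holds every value of $X_i$.

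If $d_{i-1}$ belongs to $X_i$ but does not occur in $\tau_{i-1}$, block $i$ stores it in one register that is empty or holds a value outside $X_i$. Such a register exists, because at most $k-1$ registers of $\tau_{i-1}$ hold values of $X_i$. Otherwise block $i$ stores nothing. The block reads $a_i$. Its condition lists, for each register $r$, whichever of $r^=$ and $r^{\ne}$ holds for $d_i$ and $\tau_i$. Thus $w\in\Ll(e')$.

Let $w'$ match the first $i$ blocks of $e'$, with values $d'_j$ and assignments $\tau'_j$. Let $\sigma'_j$ be the assignments obtained by performing the stores of $e$ on $w'$. We claim that, for $j\le i$, the tuples $(\sigma_j,\tau_j,d_j)$ and $(\sigma'_j,\tau'_j,d'_j)$ have the same empty entries and the same equalities between entries. This is clear for $j=0$. In the step to $j$, the new assignments arise on both sides by copying the same entries. The condition of block $j$ fixes the comparisons of $d'_j$ with $\tau'_j$. It also fixes those with $\sigma'_j$, since every value in $\sigma'_j$ occurs in $\tau'_j$. This proves the claim.

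Taking $i=m$, we see that every $w'\in\Ll(e')$ satisfies the conditions of $e$. For any $i$, the assignment $\tau'_i$ fills a fixed set of at most $k$ registers with distinct values. There are at most $(\delta)_k$ such assignments over the values of $G$.
\end{proof}

\begin{theorem}\label{thm:remup}
The $k$-REM-definability problem can be decided in nondeterministic space $(\delta)_k|G|^{O(1)}$, with an exponent independent of $k$. REM-definability can be decided in nondeterministic space $\delta!\,|G|^{O(1)}$.
\end{theorem}
\begin{proof}
By Fact~\ref{fact:rem}(4) it suffices to treat $k\le\delta$. For each pair in $S$ in turn, guess a basic $k$-REM block by block, using conjunctions of $k$ atoms as conditions. Maintain the set of triples $(u,v,\sigma)$ such that the blocks guessed so far match a path from $u$ to $v$ and produce $\sigma$. Initially these are the triples with $u=v$ and all registers empty. The next set is computed from the current one, the new block and the edges of $G$. Reject if the set ever has more than $n^2(\delta)_k$ members. At some point stop, and check that the pairs $\pair{u,v}$ in the set include the required pair and all belong to $S$.

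Fact~\ref{fact:rem}(3) and Lemma~\ref{lem:distinct} show that this is correct. Each triple takes space polynomial in $|G|$.
\end{proof}

\subsection{Lower bound}

A data path with $k$ distinct values has $(\delta)_k$ automorphic copies over a set of $\delta$ values. A separating expression has to avoid every negative copy. We use each copy to check one tape cell.

\begin{lemma}\label{lem:tape}
Given a nondeterministic one-tape Turing machine $\mathcal M$ and numbers $2\le k\le\delta$, one can construct in time $(|\mathcal M|+\delta)^{O(1)}$ a graph with one letter and exactly $\delta$ values, and nodes $s,t$, such that the following are equivalent.
\begin{enumerate}
\item Started at cell $0$ of a blank tape, $\mathcal M$ has an accepting run whose transitions are all executed at cells $0,\dots,(\delta)_k-1$.
\item $\{\pair{s,t}\}$ is $k$-REM-definable.
\item $\{\pair{s,t}\}$ is REM-definable.
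\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that the initial state is not accepting. Let $D=\{0,\dots,\delta-1\}$. An \emph{address} is a tuple $(c_1,\dots,c_k)$ with $0\le c_i<\delta-k+i$. Read in mixed radix, least significant digit first, the addresses are the numbers $0,\dots,(\delta)_k-1$. For a tuple $x\in D^k$ with distinct entries, define an address $\nu(x)$ by
\[
\nu(x)_i=x_i-|\{j>i: x_j<x_i\}|.
\]
This digit is the rank of $x_i$ in $D\setminus\{x_{i+1},\dots,x_k\}$, counted from $0$. Recovering $x_k,\dots,x_1$ in this order shows that $\nu$ is a bijection onto the addresses.

A \emph{record} is a word $\theta^kc_1^k\cdots c_k^k$, where $\theta$ is a transition of $\mathcal M$ and $(c_1,\dots,c_k)$ is an address. A \emph{trace} is a nonempty sequence of records between $\lm$ and $\rmk$ whose transitions form a path from the initial state to an accepting state. A trace is \emph{correct} if the following hold.
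\begin{itemize}
\item[(T1)] The first address is $0$. Each later address results from the previous one by the head move of the previous transition.
\item[(T2)] For each address, the first record with that address reads a blank, and each later one reads the symbol written by the preceding record with that address.
\end{itemize}
A correct trace exists iff statement 1 holds.

For a trace $u$, let $w(u,x)$ be the data path with label $u$ whose values are $x_k,x_1,\dots,x_k,x_1,\dots$, continued periodically. Within a record, each group of $k$ repeated letters is read from positions with values $x_1,\dots,x_k$. The last value of the path is always $x_2$. Adjacent values differ since $k\ge2$.

Traces are recognized by an automaton of polynomial size. Its product with a counter modulo $k$ gives a graph $G^+$ whose positive paths are exactly the paths $w(u,(0,\dots,k-1))$ for traces $u$.

To build $G^-$ we use a nondeterministic automaton $\mathcal N$. It reads the steps between the end markers, each as a pair consisting of the value before the step and the letter. On $w(u,x)$ it performs one of two checks.
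\begin{itemize}
\item \emph{Condition (T1) fails.} It accepts if the first address is not $0$. It may also guess a record other than the last and an index $i$. It applies the head move to the address of that record, keeping a carry or borrow, and remembers digit $i$ of the result. It accepts if the result is out of range or if this digit differs from digit $i$ of the next address.
\item \emph{Condition (T2) fails at the address $\nu(x)$.} While reading $c_i^k$, it remembers $x_i$ and counts the later values smaller than $x_i$. It can thus compare $c_i$ with $\nu(x)_i$, and at the end of each record it knows whether the address was $\nu(x)$. It keeps the symbol last written by such a record, initially the blank, and accepts if such a record reads a different symbol.
\end{itemize}
A state holds a constant number of transitions, tape symbols and numbers at most $\delta$. So $\mathcal N$ has polynomial size.

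The inner nodes of $G^-$ are the pairs $(q,d)$, with value $d$, where $q$ is a state of $\mathcal N$ and $d\in D$. A transition from $q$ to $q'$ on $(d,a)$ gives $a$-edges from $(q,d)$ to all $(q',d')$ with $d'\ne d$. For each value there is a source with $\lm$-edges to the nodes of initial states, and a sink with $\rmk$-edges from the nodes of accepting states. Edges between equal values are omitted. Let $B$ contain all source--sink pairs. Then $w(u,x)$ is negative iff $u$ violates (T1), or violates (T2) at $\nu(x)$.

The automorphic copies over $D$ of the positive path with label $u$ are exactly the paths $w(u,x)$. Since $\nu$ is onto, none of them is negative iff $u$ is correct. Hence some REM separates iff statement 1 holds. Positive paths have $k$ distinct values, so Lemma~\ref{lem:sep}(2) completes the proof.
\end{proof}

\begin{theorem}\label{thm:remlow}
There is a constant $\kappa$ with the following property. Consider either REM-definability, with $f(\delta)=\delta!$, or $k$-REM-definability for a fixed $k\ge2$, with $f(\delta)=(\delta)_k$. Suppose that $c\ge1$, that $\varphi(\delta)\ge1$ and that
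\[
\delta^{\kappa c}\varphi(\delta)=o(f(\delta)).
\]
Then the problem cannot be decided in nondeterministic space $O(|G|^c\varphi(\delta))$, even for graphs with one letter and relations with one pair. Under these two restrictions, REM-definability is still \EXPSPACE-complete.
\end{theorem}
\begin{proof}
Let $\kappa\ge1$ be the exponent in Lemma~\ref{lem:tape}. The nondeterministic space hierarchy theorem \cite{Imm} says that $\mathrm{NSPACE}(f)\not\subseteq\mathrm{NSPACE}(f')$ whenever $f$ is space constructible, at least logarithmic, and $f'=o(f)$. So there is a language $K$ in $\mathrm{NSPACE}(f(\ell))$ but not in $\mathrm{NSPACE}(\ell^{\kappa c}\varphi(\ell))$. By tape compression, a one-tape machine accepts $K$ within $f(\ell)$ cells on inputs of all large lengths $\ell$.

Given an input of length $\ell$, add $O(\ell)$ states that first write it on the tape. Apply Lemma~\ref{lem:tape} with $\delta=\ell$, taking $k=\delta$ in the case of unrestricted REM. The graph is computed in time $O(\ell^\kappa)$. The supposed algorithm would then decide $K$ in space $O(\ell^{\kappa c}\varphi(\ell))$, a contradiction.

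For a machine using $2^{p(\ell)}$ cells, with $p$ a polynomial, take $k=\delta=p(\ell)+1$. Then $\delta!\ge2^{p(\ell)}$, and the same construction proves \EXPSPACE-hardness. Membership follows from Theorem~\ref{thm:remup} and Savitch's theorem.
\end{proof}

\section{Queries with equality tests}

We now turn to REE. After proving the upper bounds, we show how three data values give a graph access to a stack, and then use the stack to check alternating computations.

\subsection{Upper bounds}

The \emph{restrictions} of a relation are its two subsets consisting of the pairs with equal values and the pairs with different values. As observed in \cite{PS}, the operations of an REE act directly on relations: $+$ is union, concatenation is composition, and the tests are the restrictions.

\begin{lemma}\label{lem:reeup}
REE-definability can be decided in deterministic time $2^{O(n^2)}|G|^{O(1)}$. For graphs with at most two data values it is in \PSPACE.
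\end{lemma}
\begin{proof}
On a finite graph, $S_{e^+}$ is a finite union of powers of $S_e$. Hence the definable relations are the closure of $S_\varepsilon$ and the relations $S_a$ under union, composition and restriction. There are only $2^{n^2}$ relations, so the closure can be computed in the stated time.

Now let $\delta\le2$. Two data paths of $G$ that agree on all arcs $(i,i+1)$ are automorphic. By Lemma~\ref{lem:arcs} and Fact~\ref{fact:rem}(2), each of the two languages can therefore match exactly those paths of $G$ that are automorphic to a given one. If an expression $e$ of either language defines $S$, choose for each pair in $S$ a connecting path in $\Ll(e)$. By Fact~\ref{fact:rem}(1), the sum of the corresponding expressions of the other language defines $S$. So REE-definability coincides with REM-definability, and Theorem~\ref{thm:remup} and Savitch's theorem apply.
\end{proof}

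\subsection{A stack from three data values}

We take the elements of $\mathbb Z_3$ as data values. Let $u$ be a word of even length $m\ge2$ and let $\beta\in\{0,1\}^m$. Define $u[\beta]$ to be the data path with label $u$ and values
\[
d_0=0,\qquad d_i=d_{i-1}+(-1)^{i-1+\beta_i}\pmod 3.
\]
The path $u[\mathbf 0]$ alternates between $0$ and $1$. Setting $\beta_i=1$ reverses the increment at step $i$.

A \emph{matching} is a partition $M$ of the steps $1,\dots,m$ into pairs $(p,q)$ with $p<q$, no two of which cross. Crossing and depth are defined as for arcs. We say that $\beta$ \emph{respects} $M$ if $\beta_p=\beta_q$ for all $(p,q)\in M$. The steps strictly between $p$ and $q$ are paired among themselves, so $q-p$ is odd. It follows that
\begin{equation}\label{eq:cancel}
\text{the increments at $p$ and $q$ cancel if $\beta_p=\beta_q$, and are equal otherwise.}
\end{equation}
Put $F_M=\{(p-1,q):(p,q)\in M\}$. This is a noncrossing set of arcs.

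\begin{example}
For $u=aaaa$ we have $u[\mathbf 0]=0a1a0a1a0$, and there are two matchings. The matching $\{(1,2),(3,4)\}$ corresponds to $(aa)_=(aa)_=$, which also matches $u[0011]=0a1a0a2a0$. The matching $\{(1,4),(2,3)\}$ corresponds to $(a(aa)_=a)_=$, which also matches $u[0110]=0a1a2a1a0$.
\end{example}

It was noted in \cite[Example~12]{PS} that an REE cannot pin down an alternating path. The next lemma describes the freedom that remains.

\begin{lemma}\label{lem:matching}
Let $u$ have even length $m\ge2$.
\begin{enumerate}
\item For a matching $M$, the path $u[\beta]$ agrees with $u[\mathbf 0]$ on $F_M$ iff $\beta$ respects $M$.
\item For each noncrossing set $F$ of depth at most $h$, there is a matching $M$ of depth at most $(h+1)\lceil\log_2m\rceil$ such that $u[\beta]$ agrees with $u[\mathbf 0]$ on $F$ whenever $\beta$ respects $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $\beta$ respects $M$, then for $(p,q)\in M$ the increments at steps $p,\dots,q$ cancel in pairs, so $d_{p-1}=d_q$. This applies in particular to $\beta=\mathbf 0$. If $\beta$ does not respect $M$, take an innermost pair $(p,q)$ with $\beta_p\ne\beta_q$. By \eqref{eq:cancel}, $d_q-d_{p-1}=\pm2$, which is nonzero in $\mathbb Z_3$.

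(2) View each arc $(i,j)\in F$ as the interval of steps $\{i+1,\dots,j\}$. Add the singletons and the interval $\{1,\dots,m\}$. Any two of these intervals are nested or disjoint. They form an ordered tree with at most $h+1$ internal nodes on each branch. Replace each internal node by a balanced binary tree over its children. The result is a binary tree of intervals that includes those of $F$ and has at most $(h+1)\lceil\log_2m\rceil$ internal nodes on each branch.

We choose pairs from the leaves upwards, maintaining the following invariant for each interval. The pairs chosen within it do not cross. If its size is even, all its steps are paired. If its size is odd, exactly one step is unpaired, and no chosen pair encloses that step. At an internal node, if both children have an unpaired step, pair these two steps. Otherwise do nothing. An old pair crossing the new one would enclose one of its ends, so the invariant is preserved. At the root we obtain a matching $M$.

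Let $\beta$ respect $M$ and let $(i,j)\in F$. By the invariant and \eqref{eq:cancel}, $d_j-d_i$ is $0$ if $j-i$ is even, and $\pm1$ if $j-i$ is odd. So $u[\beta]$ agrees with $u[\mathbf 0]$ on $F$.

Finally, each pair is created at the lowest common ancestor of its two steps, and each node creates at most one pair. A chain of nested pairs is therefore created at distinct nodes of one branch. This bounds the depth of $M$.
\end{proof}

Thus a bit chosen at the first step of a pair is seen again at the second. We use this to simulate the following variant of visibly pushdown automata \cite{AM}.

\begin{definition}[Checker]
A \emph{checker} reads words over $\Gamma\cup\{\call,\ret\}$, where $\Gamma$ is a finite alphabet. It has a finite set $Q$ of states and a set of \emph{accepting pairs} in $Q\times Q$. An \emph{internal} transition reads a letter of $\Gamma$ and leaves the stack alone. A \emph{push} transition reads $\call$ and pushes one symbol. A \emph{pop} transition reads $\ret$ and pops one specified symbol.

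A word is \emph{balanced} if its calls and returns are well bracketed, and its \emph{depth} is their nesting depth. A balanced word is \emph{accepted} if, for some accepting pair $(q,q')$, it has a run from $q$ to $q'$ starting with the empty stack. Otherwise it is \emph{rejected}. The \emph{weight} of a checker is $|Q|$ plus the number of push and pop transitions.
\end{definition}

\begin{lemma}\label{lem:stack}
From a checker of weight $N\ge1$ one can construct, in polynomial time, a separation instance with $O(N)$ nodes and three data values such that the following hold.
\begin{enumerate}
\item If the checker rejects some balanced word, then some REE separates.
\item If an REE of depth $h$ separates, then the checker rejects a balanced word $z$ of depth at most $(h+1)\lceil\log_2(2N|z|+2)\rceil$.
\end{enumerate}
\end{lemma}
\begin{proof}
At most $N$ stack symbols occur in transitions, so we may take them to be distinct strings $\gamma=\gamma_1\cdots\gamma_{2N}$ of bits. Using new letters $\flat$, $o_i$ and $\bar o_i$, put
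\[
\code(\lambda)=\lambda\flat\quad(\lambda\in\Gamma),\qquad
\code(\call)=o_1\cdots o_{2N},\qquad
\code(\ret)=\bar o_{2N}\cdots\bar o_1.
\]
For any word $z$ over $\Gamma\cup\{\call,\ret\}$, let $u_z=\lm\,\code(z)\,\rmk$. Its length is even and at most $2N|z|+2$.

The letters of $\Gamma$ and the $o_i$ are \emph{openers}. The letter $\flat$ and the $\bar o_i$ are \emph{closers}. A pair of steps $p<q$ is \emph{legal} if it carries $\lm$ and $\rmk$, or if it carries an opener at $p$ and a closer at $q$. A matching of $u_z$ with only legal pairs exists iff the openers and closers of $\code(z)$ are well bracketed, and it is then unique. After the code of a prefix of $z$, the excess of openers is $2N$ times the excess of calls, and within the code of a bracket the excess changes monotonically. So this matching exists iff $z$ is balanced. We denote it by $M_z$. It pairs the end markers, pairs each $\lambda$ with the next $\flat$, and pairs $o_i$ with $\bar o_i$ in the codes of each call and its return.

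\emph{The positive part.} Take $s$ and $t$ with value $0$, and an inner node $v$ with value $1$. Add the edges $(s,\lm,v)$ and $(v,\rmk,t)$. For each code word add a cycle through $v$ that spells it, with values alternating between $1$ and $0$. The cycles for letters of $\Gamma$ share their middle node. This takes $O(N)$ nodes, and the positive paths are exactly the paths $u_z[\mathbf 0]$.

\emph{An automaton on letters and bits.} We construct a finite automaton $\mathcal N$, again with accepting pairs of states, that reads $u_z$ and $\beta$ in parallel. Its transitions on $\lm$ leave special \emph{entry} states and those on $\rmk$ enter special \emph{exit} states. No other transition touches these states, and each accepting pair consists of an entry state and an exit state. The automaton has two disjoint components.

The first component accepts iff $\beta$ has exactly two ones and their steps form an illegal pair. This takes a constant number of states.

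The second component has the states of the checker, and one further state $\theta$ for each push or pop transition $\theta$. Each $q\in Q$ also has an entry state, from which $\lm$ leads to $q$, and an exit state, to which $\rmk$ leads from $q$. The accepting pairs of the checker are transferred to these entry and exit states. The internal transitions are kept, and each $q\in Q$ has a loop on $\flat$. All transitions so far allow either bit. If $\theta$ pushes $\gamma$ and leads from $q$ to $q'$, we add
\[
q\xrightarrow{(o_1,\gamma_1)}\theta,\qquad
\theta\xrightarrow{(o_i,\gamma_i)}\theta\quad(1<i<2N),\qquad
\theta\xrightarrow{(o_{2N},\gamma_{2N})}q'.
\]
If $\theta$ pops $\gamma$ and leads from $q$ to $q'$, we add
\[
q\xrightarrow{(\bar o_{2N},\gamma_{2N})}\theta,\qquad
\theta\xrightarrow{(\bar o_i,\gamma_i)}\theta\quad(1<i<2N),\qquad
\theta\xrightarrow{(\bar o_1,\gamma_1)}q'.
\]
A run of this component on $(u_z,\beta)$ amounts to a sequence of consecutive transitions of the checker that reads $z$, and whose pushed and popped symbols are spelled by $\beta$. For balanced $z$, such a sequence is a run of the checker iff each return pops the symbol pushed by its call. The bits at $\lm$, $\rmk$, $\flat$ and the letters of $\Gamma$ are unconstrained. Hence, for balanced $z$,
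\begin{equation}\label{eq:sim}
\begin{gathered}
\text{the checker accepts $z$ iff}\\
\text{the second component accepts $(u_z,\beta)$ for some $\beta$ respecting $M_z$.}
\end{gathered}
\end{equation}

\emph{The negative part.} Its nodes are the triples $(q,d,\eta)$, where $q$ is a state of $\mathcal N$, $d\in\mathbb Z_3$ is the value of the node, and $\eta\in\{1,-1\}$. A transition from $q$ to $q'$ on $(a,b)$ gives the edges
\[
(q,d,\eta)\xrightarrow{\ a\ }(q',\,d+(-1)^b\eta,\,-\eta).
\]
The nodes of entry states are the sources, and those of exit states are the sinks. The set $B$ contains $\pair{(q,0,1),(q',d,\eta)}$ for every accepting pair $(q,q')$ and all $d,\eta$. There are $O(N)$ nodes. The negative paths with label $u_z$ are exactly the paths $u_z[\beta]$ for which $\mathcal N$ accepts $(u_z,\beta)$.

\emph{Proof of (1).} Let $z$ be balanced and rejected. Suppose that a negative path $u_z[\beta]$ agrees with $u_z[\mathbf 0]$ on $F_{M_z}$. By Lemma~\ref{lem:matching}(1), $\beta$ respects $M_z$. If $\beta$ has exactly two ones, they form a pair of $M_z$, which is legal. So the first component does not accept. By \eqref{eq:sim}, neither does the second. This contradiction shows that $(u_z[\mathbf 0],F_{M_z})$ is a separator, and $F_{M_z}$ is noncrossing.

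\emph{Proof of (2).} By Lemma~\ref{lem:arcs} there is a separator $(u_z[\mathbf 0],F)$ with $F$ noncrossing and of depth at most $h$. Take $M$ from Lemma~\ref{lem:matching}(2). Then $\mathcal N$ accepts no $(u_z,\beta)$ with $\beta$ respecting $M$. For any pair of $M$, the vector with ones at exactly its two steps respects $M$. The first component does not accept this vector, so the pair is legal. Hence $z$ is balanced and $M=M_z$. By \eqref{eq:sim}, the checker rejects $z$. The depth of $z$ is at most that of $M_z$, which gives the bound.
\end{proof}

\subsection{Lower bounds}

Fix an alternating one-tape Turing machine $\mathcal A$ that uses at most $\ell^2$ cells on inputs of all large lengths $\ell$. Its states are existential, universal, accepting or rejecting. An existential or universal configuration $C$ has two successors $C^0$ and $C^1$. An \emph{accepting tree} is a finite tree of configurations with the initial configuration at its root and accepting configurations at its leaves. Each existential node $C$ has one child $C^b$, marked with the bit $b$, and each universal node $C$ has the two children $C^0,C^1$.

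The usual search for an error in such a tree remembers the index of a cell, which here takes $\ell^2$ states. We let the accepting pairs check half of the index.

\begin{lemma}\label{lem:atm}
Given an input of length $\ell$ for $\mathcal A$, one can construct in polynomial time a checker of weight $O(\ell)$ whose rejected balanced words are exactly the encodings, described below, of the accepting trees for that input.
\end{lemma}
\begin{proof}
A configuration is a word of length $\ell^2$ over a fixed alphabet, in which exactly one cell also records the state. The \emph{window} of a cell lists the contents of its left neighbour, itself and its right neighbour, with end markers where needed. There are fixed functions $\mathrm{next}_0$ and $\mathrm{next}_1$ such that a cell with window $y$ in $C$ has content $\mathrm{next}_b(y)$ in $C^b$.

Index the cells by $\{1,\dots,\ell\}^2$ in lexicographic order. The word $\row(C)$ lists the \emph{cell letters} $(p,j,y)$, where $y$ is the window of cell $(p,j)$. The alphabet $\Gamma$ consists of the cell letters and the bits $0,1$. A tree with root $C$ is encoded by
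\[
\row(C),\qquad \row(C)\,b\,z',\qquad\text{or}\qquad \row(C)\,\call\,0\,z_0\,\ret\,1\,z_1,
\]
according as $C$ is accepting, existential or universal. Here $z',z_0,z_1$ encode the subtrees. A \emph{candidate} is defined like an accepting tree, except that children need not be successors of their parents.

\emph{Errors of format.} A balanced word encodes a candidate iff it is a sequence of rows with separators between them, the first row is that of the initial configuration, and the following rules hold. An existential row is followed by $0$ or $1$. A universal row is followed by $\call\,0$. An accepting row is followed by $\ret\,1$ or ends the word. No row is rejecting.

These conditions are clearly necessary. For sufficiency, drop the condition on the initial configuration and use induction on the length. If the first row is accepting, it ends the word, since a following return would be unmatched. If it is existential, remove it and its bit. If it is universal, split the word at the return matching the first call. The resulting words $z_0$ and $z_1$ are balanced and obey the same rules.

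Three complete deterministic finite automata with $O(\ell)$ states together check the conditions. The first checks that $j$ cycles through $1,\dots,\ell$. The second checks that in each row $p$ starts at $1$ and increases by one exactly after a letter with $j=\ell$, and that the row ends exactly at $(\ell,\ell)$. The third checks the overlaps and end markers of the windows, the unique state in each row, the separators, and the contents of the first row. It needs only constantly many states, since the indices in a letter determine what the first row should contain there. We put the complements of the three automata in the checker, as disjoint components that push and pop a dummy symbol. Their accepting pairs consist of the initial state and a final state.

\emph{Errors of succession.} One more component has the states $\mathit{wait}_p$, $\mathit{hold}_{j,y}$, $\mathit{idle}$, $\mathit{test}_{j,\alpha}$ and $\mathit{err}_p$, where $\alpha$ ranges over cell contents. It has the following transitions and no others.
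\begin{itemize}
\item The states $\mathit{wait}_p$, $\mathit{idle}$ and $\mathit{err}_p$ loop on every letter, pushing and popping the dummy symbol on brackets. The other states loop on cell letters.
\item On $(p,j,y)$, the state $\mathit{wait}_p$ may move to $\mathit{hold}_{j,y}$.
\item On $\call$, the state $\mathit{hold}_{j,y}$ either stays and pushes the dummy, or moves to $\mathit{idle}$ and pushes $(j,y)$. On $\ret$, the state $\mathit{idle}$ may pop $(j,y)$ and move to $\mathit{hold}_{j,y}$.
\item On the bit $b$, the state $\mathit{hold}_{j,y}$ moves to $\mathit{test}_{j,\mathrm{next}_b(y)}$.
\item On $(p',j,y')$, the state $\mathit{test}_{j,\alpha}$ may move to $\mathit{err}_{p'}$ if the middle entry of $y'$ is not $\alpha$.
\end{itemize}
Its accepting pairs are the pairs $(\mathit{wait}_p,\mathit{err}_p)$.

On a candidate, a run from $\mathit{wait}_p$ to $\mathit{err}_{p'}$ chooses a cell $(p,j)$ of some node and moves to the row of a child. To reach a second child, it uses the stack to skip the first subtree. It then finds that cell $(p',j)$ of the child differs from the content predicted for $(p,j)$. Every such choice gives a run, and the accepting pairs require $p'=p$. So this component accepts exactly those candidates in which some child is not the stated successor of its parent.

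There are $O(\ell)$ states and $O(\ell)$ push and pop transitions in total.
\end{proof}

We use the theorem of Chandra, Kozen and Stockmeyer \cite{CKS} that alternating space $O(\ell^2)$ equals deterministic time $2^{O(\ell^2)}$. By tape compression, each language in this class has a machine $\mathcal A$ of the above form.

\begin{theorem}\label{thm:ree}
REE-definability is \EXPTIME-complete, and it remains so for graphs with three data values. For graphs with at most two data values it is \PSPACE-complete. Both lower bounds hold for graphs with one letter and relations with one pair.
\end{theorem}
\begin{proof}
The upper bounds are in Lemma~\ref{lem:reeup}. By padding, some \EXPTIME-complete language can be decided in time $2^{O(\ell^2)}$. Lemmas~\ref{lem:atm}, \ref{lem:stack} and~\ref{lem:sep}(2) reduce it in polynomial time to the definability of one pair in a graph with one letter and three values.

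For two values, we reduce from non-universality of nondeterministic finite automata, which is \PSPACE-complete \cite{MS}. Give each state the value $1$. Replace each transition on $\lambda$ by a path labelled $\lambda\flat$ through a new node with value $0$. Attach a source to the initial states and a sink to the final states, both with value $0$. This is $G^-$, and $B$ consists of its one source--sink pair. Build $G^+$ in the same way from a one-state automaton accepting all words. A positive and a negative path with the same label are identical. So some REE separates iff the given automaton rejects a word. Now apply Lemma~\ref{lem:sep}(2).
\end{proof}

If the alphabet may grow, the reduction uses only linearly many nodes. This determines the order of the exponent in the running time.

\begin{theorem}\label{thm:time}
Let the alphabet be part of the input. There is an $\epsilon>0$ such that no deterministic algorithm decides REE-definability in time $2^{\epsilon n^2}|G|^{O(1)}$, even for graphs with three data values.
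\end{theorem}
\begin{proof}
By the time hierarchy theorem \cite{HS}, some language $K$ can be decided in time $2^{O(\ell^2)}$ but not in time $O(2^{\ell^2})$. Lemmas~\ref{lem:atm}, \ref{lem:stack} and~\ref{lem:sep}(1) reduce $K$ in polynomial time to REE-definability on graphs with three values and at most $c\ell$ nodes, for a constant $c$. With $\epsilon=1/(2c^2)$, the supposed algorithm would decide $K$ in time $2^{\ell^2/2}\ell^{O(1)}$, a contradiction.
\end{proof}

Theorem~\ref{thm:ree} contradicts the upper bound in \cite[Theorem~32]{PS} unless \PSPACE{} equals \EXPTIME. The proof of that bound arranges the definable relations in levels. The level $L_0$ is the closure of $S_\varepsilon$ and the $S_a$ under union and composition. The level $L_{i+1}$ is the closure, under the same operations, of $L_i$ and the restrictions of its members. Every relation in $L_i$ is thus defined by an REE of depth at most $i$. The levels stabilize within $2^{n^2}$ rounds, so depth $2^{n^2}$ always suffices. Lemma~28 of \cite{PS} asserts that they stabilize within $n^2$ rounds. The following theorem refutes this without any complexity assumption.

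\begin{theorem}\label{thm:depth}
For infinitely many $n$, there are a graph with $n$ nodes and three data values, over an alphabet depending on $n$, and an REE-definable relation on it whose defining REE all have depth $2^{\Omega(n^2)}$.
\end{theorem}
\begin{proof}
Take a deterministic machine that, on inputs of length $\ell$, runs a counter within $\ell^2$ cells and accepts after at least $2^{\ell^2}$ and at most $2^{O(\ell^2)}$ steps. Make every step universal, with successor $0$ continuing the computation and successor $1$ accepting at once. For each input there is exactly one accepting tree. Its encoding $z$ has depth at least $2^{\ell^2}$ and length $2^{O(\ell^2)}$.

Lemmas~\ref{lem:atm}, \ref{lem:stack} and~\ref{lem:sep}(1) give a definable relation on a graph with $n=O(\ell)$ nodes. Any REE that defines it separates, and $z$ is the only balanced word that the checker rejects. By Lemma~\ref{lem:stack}(2), the depth $h$ of the expression satisfies $(h+1)\cdot O(\ell^2)\ge2^{\ell^2}$. Hence $h=2^{\Omega(n^2)}$.
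\end{proof}

The argument for Lemma~28 of \cite{PS} associates a strictly larger relation in $L_{i-1}$ with each relation that is new in $L_i$. However, the larger relation need not be new in $L_{i-1}$, and may already lie in $L_0$. Repeating the association therefore need not give a chain of length $i$, and the bound $n^2$ on the size of a relation does not bound the number of levels.

\section{Discussion}

Fix any bound of at least three on the number of data values. Then definability is in \PSPACE{} for REM and is \EXPTIME-complete for REE. Unless the two classes coincide, the weaker language has the harder problem. With enough registers, an expression can make all comparisons along a path, so only the path has to be found. An REE must also choose among comparisons that cross, and that choice can encode a computation tree. The results of \cite{PS} on REM and on unions of conjunctive queries do not use the refuted lemma and are unaffected.

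Our bounds with exponent $n^2$ use an alphabet that grows with the graph. The translation to one letter enlarges the graph polynomially, and we have not determined the best exponent for a fixed alphabet. For REM, our upper and lower bounds differ by polynomial factors. Closing this gap would matter most when the number of registers is small.

\end{document}
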